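# A Short Proof of Algorithm- and Data-Dependent Generalization Bounds for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Dupuis, Shariatian, Haddouche, Durmus and Simsekli showed that the score error of a diffusion model is the sum of a training loss, a generalization gap and a data-dependent remainder, and they bounded the remainder with high probability. Their argument uses the decay of Fisher information, an entropy flow, a transport inequality and smoothed Wasserstein distances. We give a proof that needs none of these. The decomposition holds for every vector field with the same remainder, so the remainder can be evaluated at the true score. There it is at most a centered average of i.i.d. variables with Gaussian-controlled moments, and Bernstein's inequality applies. The resulting bound implies the original one, has explicit constants, contains no Wasserstein or Fisher information term, and holds for every data distribution.

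## 1 Introduction

Score-based generative models (SGMs) sample from a distribution $\mu$ on $\mathbb R^d$ by approximately reversing a diffusion that turns $\mu$ into Gaussian noise [HJA20, SSDK+21]. The reverse drift involves the score of the noised distribution, which is replaced by a network $s_\theta$ trained on $n$ samples. Convergence results such as [CDS25] bound the error of the generated law $\nu_T^\theta$ in the form

$$\mathrm{KL}(\mu|\nu_T^\theta)\lesssim \mathscr E_{\rm i}+T\varepsilon_{\rm s}(s_\theta)+\mathscr E_{\rm d}.$$

Here $T$ is the time horizon, $\mathscr E_{\rm i}$ and $\mathscr E_{\rm d}$ come from initialization and discretization, and $\varepsilon_{\rm s}$ is the mean squared error of the score.

The main result of Dupuis et al. [DSH+25] relates $\varepsilon_{\rm s}$ to training, and has two parts. Their Theorem 3.1 is the identity

$$\varepsilon_{\rm s}(s_\theta)=\mathscr L^{(n)}_{\rm ESM}(s_\theta)+\mathscr G^{(n)}(s_\theta)+\widehat\Delta_T^{(n)},\tag{1}$$

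whose terms are the empirical explicit score matching loss, the generalization gap of the denoising loss, and a remainder called the data-dependent diffusion gap. Their Proposition 3.1 bounds $\widehat\Delta_T^{(n)}$ with high probability when $\mu$ has bounded support. The two proofs use eight lemmas. The remainder is rewritten using a difference of Fisher informations, a sum over times is compared with an integral, and the integral is bounded by a relative entropy and then by a Wasserstein distance.

Our ingredients are known. Identity (1) rests on Vincent's equivalence between denoising and explicit score matching [Vin11], also used in [OAS23, FRDD25]. Comparing the empirical score with the true score is how [DSH+25, Lemma 3.2] obtains $\mathbb E[\widehat\Delta_T^{(n)}]\le0$, an observation credited there also to Farghly et al. [FRDD25]. A version of (1) in expectation is used again in [DFH+26, Appendix D]. Our moment estimate is a vector form of the bound of Guo, Wu, Shamai and Verdú on estimation errors in Gaussian noise [GWSV11, Proposition 5]. A related estimate, for the norm of the score, is one of the steps in [DSH+25, Lemma A.6], where it is also followed by Bernstein's inequality.

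What appears to have gone unnoticed is that the comparison and the moment estimate together give the entire high-probability bound. We know of no earlier proof of that bound other than the original one.

**Contributions.**

- **A short proof.** We prove both parts of the result from the bias–variance formula, one moment estimate and Bernstein's inequality. For (1), this only condenses the classical argument. The main simplification concerns $\widehat\Delta_T^{(n)}$, where all the analysis of the diffusion semigroup disappears. No result of [DSH+25] is assumed.
- **A stronger statement.** We obtain $T\widehat\Delta_T^{(n)}\lesssim d\,(T+1+\log N)/\sqrt n$ at any fixed confidence level, where $N$ is the number of time steps. Dupuis et al. suggested that moment conditions might replace bounded support. In fact no condition on $\mu$ is needed.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|V\|_m:=\mathbb E[|V|^m]^{1/m}$ for a random variable or vector $V$. The standard Gaussian law on $\mathbb R^d$ is $\gamma^d$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathscr I(\rho|\pi):=\int|\nabla\log(\mathrm d\rho/\mathrm d\pi)|^2\mathrm d\rho$ is the relative Fisher information. The symbol $\lesssim$ hides a universal constant.

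## 2 Background on score matching

**Forward process.** Fix $h>0$ and an integer $N\ge1$. Set $T:=Nh$ and let $\lambda$ be the uniform law on $\{h,2h,\dots,Nh\}$. The forward process is the Ornstein–Uhlenbeck process $\mathrm dX_t=-X_t\mathrm dt+\sqrt2\,\mathrm dB_t$. The losses involve only one time at once, so we represent the process started at $z$ by

$$X_t^z:=e^{-t}z+\sigma_t\xi,\qquad \sigma_t^2:=1-e^{-2t},$$

where $\xi\sim\gamma^d$ is independent of all other variables. Let $\tilde p_{t|0}(\cdot|z)$ be the density of $X_t^z$ with respect to $\gamma^d$. For any probability measure $\rho$ on $\mathbb R^d$, put $\tilde p_t^\rho(x):=\int\tilde p_{t|0}(x|z)\,\mathrm d\rho(z)$. The score of $\rho$ and the denoising target are

$$s^\rho(t,x):=2\nabla\log\tilde p_t^\rho(x),\qquad u_t(x,z):=2\nabla_x\log\tilde p_{t|0}(x|z)=2x-\frac{2(x-e^{-t}z)}{\sigma_t^2}.\tag{2}$$

**Score estimation.** A *field* is a Borel map $f:(0,\infty)\times\mathbb R^d\to\mathbb R^d$, for example a network $s_\theta$ with $\theta\in\Theta$. Its denoising loss, denoising risk and score error are

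$$\ell(f,z):=\int\mathbb E\big[|f(t,X_t^z)-u_t(X_t^z,z)|^2\big]\mathrm d\lambda(t),\qquad \mathcal R_\rho(f):=\int\ell(f,z)\,\mathrm d\rho(z),$$

$$\mathcal S_\rho(f):=\iint\mathbb E\big[|f(t,X_t^z)-s^\rho(t,X_t^z)|^2\big]\mathrm d\lambda(t)\,\mathrm d\rho(z).$$

Let $\mathbf Z^{(n)}=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ be the dataset and $\widehat\mu_n$ its empirical measure. Define

$$\varepsilon_{\rm s}(f):=\mathcal S_\mu(f),\qquad \mathscr L_{\rm ESM}^{(n)}(f):=\mathcal S_{\widehat\mu_n}(f),\qquad \mathscr G^{(n)}(f):=\mathcal R_\mu(f)-\mathcal R_{\widehat\mu_n}(f),$$

$$\mathrm C_T:=\mathcal R_\mu(s^\mu),\qquad \widehat{\mathrm C}_T^{(n)}:=\mathcal R_{\widehat\mu_n}(s^{\widehat\mu_n}),\qquad \widehat\Delta_T^{(n)}:=\widehat{\mathrm C}_T^{(n)}-\mathrm C_T.$$

For $f=s_\theta$, these are exactly the quantities in [DSH+25, Theorem 3.1]. Our bounds involve a single constant,

$$K:=d\int\sigma_t^{-2}\,\mathrm d\lambda(t).$$

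**Backward simulation.** Let $t_k:=kh$. Start from $\widehat X_0\sim\gamma^d$ and, for $0\le k<N$, solve

$$\mathrm d\widehat X_t=\big(-\widehat X_t+s_\theta(T-t_k,\widehat X_{t_k})\big)\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad t\in[t_k,t_{k+1}].$$

The generated distribution $\nu_T^\theta$ is the law of $\widehat X_T$.

**Convergence bounds.** As in [DSH+25], the following result converts a bound on the score error into a bound on the generated distribution. It is used only in Section 4.

**Theorem 2.1** ([CDS25, Theorem 1]). *If $\mathscr I(\mu|\gamma^d)<\infty$, then*

$$\mathrm{KL}(\mu|\nu_T^\theta)\lesssim e^{-2T}\mathrm{KL}(\mu|\gamma^d)+T\varepsilon_{\rm s}(s_\theta)+h\,\mathscr I(\mu|\gamma^d).$$

## 3 A direct route to the score error bound

In this section, $\mu$ is an arbitrary probability measure on $\mathbb R^d$. We state the decomposition in Section 3.1 and use it to bound its own remainder in Section 3.2. Complete proofs are in Appendix A.

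### 3.1 A decomposition for every field

**Theorem 3.1.** *The constants $\mathrm C_T$ and $\widehat{\mathrm C}_T^{(n)}$ are finite. For every dataset and every field $f$ with $\mathcal R_{\widehat\mu_n}(f)<\infty$,*

$$\varepsilon_{\rm s}(f)=\mathscr L_{\rm ESM}^{(n)}(f)+\mathscr G^{(n)}(f)+\widehat\Delta_T^{(n)}.$$

The case $f=s_\theta$ is [DSH+25, Theorem 3.1]. The finiteness condition is no restriction, since the right-hand side is undefined without it.

### 3.2 Evaluating the remainder at the true score

The remainder does not depend on $f$, so we may choose $f$ to suit us. For $f=s^\mu$, the left-hand side vanishes. With $Y_i:=\ell(s^\mu,Z_i)$, we get almost surely

$$\widehat\Delta_T^{(n)}=\frac1n\sum_{i=1}^n\big(Y_i-\mathbb E[Y_i]\big)-\mathscr L_{\rm ESM}^{(n)}(s^\mu)\ \le\ \frac1n\sum_{i=1}^n\big(Y_i-\mathbb E[Y_i]\big).\tag{3}$$

The $Y_i$ are i.i.d. because $s^\mu$ does not depend on the dataset. This leads to the next bound.

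**Theorem 3.2.** *We have $\mathbb E[\widehat\Delta_T^{(n)}]\le0$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf Z^{(n)}$,*

$$\widehat\Delta_T^{(n)}\le32K\,r_n(\delta),\qquad r_n(\delta):=\sqrt{\frac{2\log(1/\delta)}n}+\frac{\log(1/\delta)}n.$$

*The constant $K$ satisfies*

$$K\le\frac d{1-e^{-2h}}\qquad\text{and}\qquad K\le d\Big(1+\frac{1+\log N}{2T}\Big).\tag{4}$$

**Recovering the original bound.** Proposition 3.1 of [DSH+25] assumes that $\mu$ is supported in the ball of radius $D$ around the origin. It states that, with probability at least $1-2\delta$,

$$\widehat\Delta_T^{(n)}\lesssim(D^2+K_1^2)\sqrt{\frac{\log(1/\delta)}{2n}}+K_1^2\frac{\log(1/\delta)}n+\frac hT\mathscr I(\mu|\gamma^d)+\frac{\mathrm W^2+K_2\sqrt h\,\mathrm W}{Th}.\tag{5}$$

Here $K_1^2:=d/(1-e^{-2h})+D^2$ and $K_2^2:=D^2+d\log(T/h)+hd$. The quantity $\mathrm W$ is the 2-Wasserstein distance between the laws at time $h/2$ of the forward processes started from $\mu$ and from $\widehat\mu_n$.

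By (4), $K\le K_1^2$. Theorem 3.2 therefore gives, with probability at least $1-\delta$,

$$\widehat\Delta_T^{(n)}\le64K_1^2\sqrt{\frac{\log(1/\delta)}{2n}}+32K_1^2\frac{\log(1/\delta)}n.$$

The other terms in (5) are nonnegative, so (5) follows in full. Removing $\mathrm W$ matters for small $h$: the estimate of $\mathbb E[\mathrm W^2]$ invoked in [DSH+25] is of order $n^{-1}\exp(2D^2/(e^h-1))$, whereas $K$ grows only logarithmically in $1/h$ for fixed $T$.

**Remark 3.1.** The term discarded in (3) is four times the $\lambda$-average of the relative Fisher information of the noised empirical law with respect to the noised data law. In the original proof, the continuous-time analogue of this quantity enters with a positive sign and must be bounded from above. That is the purpose of the entropy flow and the transport inequality. In (3) it has a negative sign and needs no estimate.

## 4 Consequences for learning algorithms

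The event in Theorem 3.2 depends only on the dataset. The resulting guarantee thus covers the output of any optimizer.

**Corollary 4.1.** *Suppose that $\mathscr I(\mu|\gamma^d)<\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$ with $\mathcal R_{\widehat\mu_n}(s_\theta)<\infty$,*

$$\begin{aligned}\mathrm{KL}(\mu|\nu_T^\theta)\lesssim{}&T\mathscr L_{\rm ESM}^{(n)}(s_\theta)+T\mathscr G^{(n)}(s_\theta)+16d\,(2T+1+\log N)\,r_n(\delta)\\&+e^{-2T}\mathrm{KL}(\mu|\gamma^d)+h\,\mathscr I(\mu|\gamma^d).\end{aligned}$$

The proof is in Appendix B. Any bound on $\mathscr G^{(n)}$ that fails with probability at most $\delta'$ can be inserted, for a total failure probability of at most $\delta+\delta'$. For a randomized algorithm, one can also first average the inequality over the algorithm's randomness, with the dataset fixed. Hence the Langevin and trajectory bounds that [DSH+25, Section 4] takes from [MWZZ18, ADS+24] apply here under the same hypotheses.

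## 5 Conclusion

We reproved the decomposition of [DSH+25] and the high-probability bound on its remainder by evaluating the decomposition at the true score. The argument removes the bounded support assumption, as well as the Wasserstein and Fisher information terms in the remainder.

**Limitations and future works.** Like (5), our bound is one-sided. It does not give an $n^{-1/2}$ rate for learning $\mu$ on its own, since $\mathscr L^{(n)}_{\rm ESM}$ and $\mathscr G^{(n)}$ need not be small at the same time. The negative term discarded in (3) may offset much of their sum, and retaining it could give sharper guarantees for networks that do not memorize the data.

## References

[ADS+24] R. Andreeva, B. Dupuis, R. Sarkar, T. Birdal, and U. Simsekli. Topological generalization bounds for discrete-time stochastic optimization algorithms. *NeurIPS*, 2024.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

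[CDS25] G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM Journal on Mathematics of Data Science*, 7(1):86–109, 2025.

[DFH+26] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, and U. Simsekli. Tightening the score matching gap for diffusion models. *ICML*, 2026. arXiv:2607.04442.

[DSH+25] B. Dupuis, D. Shariatian, M. Haddouche, A. Durmus, and U. Simsekli. Algorithm- and data-dependent generalization bounds for diffusion models. *NeurIPS*, 2025. arXiv:2506.03849.

[Efr11] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

[FRDD25] T. Farghly, P. Rebeschini, G. Deligiannidis, and A. Doucet. Implicit regularisation in diffusion models: An algorithm-dependent generalisation analysis. arXiv:2507.03756, 2025.

[GWSV11] D. Guo, Y. Wu, S. Shamai, and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57(4), 2011. arXiv:1004.3332.

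[HJA20] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

[MWZZ18] W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

[OAS23] K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

[SSDK+21] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

[Vin11] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

## A Omitted proofs of Section 3

Let $\rho$ be any probability measure on $\mathbb R^d$, let $Z\sim\rho$, and fix $t>0$. By Bayes' rule, the law of $Z$ given $X_t^Z=x$ is

$$\mathrm d\pi_{t,x}(z)=\frac{\tilde p_{t|0}(x|z)}{\tilde p_t^\rho(x)}\,\mathrm d\rho(z).$$

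It has a finite second moment, since $z\mapsto|z|^2\tilde p_{t|0}(x|z)$ is bounded. A Gaussian density has a bounded gradient, so we may differentiate $\tilde p_t^\rho$ under the integral sign. This gives the Fisher–Tweedie identity [Efr11]:

$$s^\rho(t,x)=\int u_t(x,z)\,\mathrm d\pi_{t,x}(z).\tag{6}$$

Both theorems follow from the next lemma. Part (i) is the identity of [Vin11], and part (ii) follows the argument of [GWSV11, Proposition 5].

**Lemma A.1.** *Let $\rho$ be a probability measure on $\mathbb R^d$ and $Z\sim\rho$.*

*(i) For every field $f$, we have $\mathcal R_\rho(f)=\mathcal S_\rho(f)+\mathcal R_\rho(s^\rho)$ in $[0,\infty]$.*

*(ii) For every integer $m\ge1$, we have $\mathbb E[\ell(s^\rho,Z)^m]\le\frac{m!}2(32K)^m$.*

*Proof.* (i) By (6), the bias–variance formula under $\pi_{t,x}$ reads

$$\int|f(t,x)-u_t(x,z)|^2\mathrm d\pi_{t,x}(z)=|f(t,x)-s^\rho(t,x)|^2+\int|s^\rho(t,x)-u_t(x,z)|^2\mathrm d\pi_{t,x}(z).$$

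All three terms are nonnegative. Integrate $x$ against the law of $X_t^Z$, and then $t$ against $\lambda$.

(ii) By (2), $u_t(X_t^Z,Z)=2X_t^Z-2\xi/\sigma_t$. By (6), it follows that $s^\rho(t,X_t^Z)=2X_t^Z-2\,\mathbb E[\xi|X_t^Z]/\sigma_t$. Hence

$$\ell(s^\rho,Z)=\int\frac4{\sigma_t^2}\,\mathbb E\Big[\big|\xi-\mathbb E[\xi|X_t^Z]\big|^2\,\Big|\,Z\Big]\mathrm d\lambda(t).$$

Conditional expectation contracts $L^m$ and $L^{2m}$, and $\|\xi\|_{2m}^2=\|\sum_{j}\xi_j^2\|_m\le d\,\|\xi_1^2\|_m$. The triangle inequality therefore gives

$$\|\ell(s^\rho,Z)\|_m\le\int\frac4{\sigma_t^2}\big\|\xi-\mathbb E[\xi|X_t^Z]\big\|_{2m}^2\mathrm d\lambda(t)\le\int\frac{16}{\sigma_t^2}\|\xi\|_{2m}^2\,\mathrm d\lambda(t)\le16K\|\xi_1^2\|_m.$$

Raise this to the power $m$ and use $\mathbb E[\xi_1^{2m}]=1\cdot3\cdots(2m-1)\le2^{m-1}m!$. ∎

### A.1 Proof of Theorem 3.1

Lemma A.1(ii) with $m=1$ shows that $\mathrm C_T$ and $\widehat{\mathrm C}_T^{(n)}$ lie in $[0,16K]$. Lemma A.1(i), applied to $\mu$ and to $\widehat\mu_n$, gives

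$$\varepsilon_{\rm s}(f)=\mathcal R_\mu(f)-\mathrm C_T,\qquad \mathscr L_{\rm ESM}^{(n)}(f)=\mathcal R_{\widehat\mu_n}(f)-\widehat{\mathrm C}_T^{(n)}.$$

The terms of the second equality are finite. Subtracting it from the first proves the theorem. ∎

### A.2 Proof of Theorem 3.2

We use Bernstein's inequality in the following form ([BLM13, Theorem 2.10], with $v=nc^2$). Let $Y_1,\dots,Y_n$ be i.i.d. and nonnegative, and let $c>0$ satisfy $\mathbb E[Y_1^m]\le\frac{m!}2c^m$ for all integers $m\ge2$. Then, for every $x>0$,

$$\mathbb P\bigg(\frac1n\sum_{i=1}^n\big(Y_i-\mathbb E[Y_i]\big)\ge c\Big(\sqrt{\frac{2x}n}+\frac xn\Big)\bigg)\le e^{-x}.\tag{7}$$

Take $Y_i=\ell(s^\mu,Z_i)$. By Lemma A.1(ii), these variables satisfy the moment condition with $c=32K$. In particular they are almost surely finite, so Theorem 3.1 applies to $f=s^\mu$. Since $\varepsilon_{\rm s}(s^\mu)=0$ and $\mathscr L_{\rm ESM}^{(n)}(s^\mu)\ge0$, it yields (3). Taking expectations in (3) gives $\mathbb E[\widehat\Delta_T^{(n)}]\le0$. Combining (3) with (7) for $x=\log(1/\delta)$ gives the high-probability bound.

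The first inequality in (4) holds because $t\ge h$ on the support of $\lambda$. For the second, note that $\sigma_t^{-2}=1+(e^{2t}-1)^{-1}\le1+1/(2t)$, so

$$\frac Kd\le1+\frac1N\sum_{k=1}^N\frac1{2kh}\le1+\frac{1+\log N}{2T}.\qquad∎$$

## B Omitted proof of Section 4

**Proof of Corollary 4.1.** On the event of Theorem 3.2, the second inequality in (4) gives

$$T\widehat\Delta_T^{(n)}\le16d\,(2T+1+\log N)\,r_n(\delta).$$

This event does not depend on $\theta$. Substitute the bound into Theorem 3.1 with $f=s_\theta$, and insert the resulting estimate of $T\varepsilon_{\rm s}(s_\theta)$ into Theorem 2.1. ∎
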